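\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\dB}{\mathrm{B}}
\newcommand{\dC}{\mathrm{C}}
\newcommand{\dD}{\mathrm{D}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Hbar}{\overline{H_+}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
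\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[A short proof for HJB equations on half-spaces]{Mild solutions of HJB equations on half-spaces of Hilbert spaces: a short proof of a theorem of Calvia, Cappa, Gozzi and Priola}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Calvia, Cappa, Gozzi and Priola proved that a semilinear Hamilton-Jacobi-Bellman (HJB) equation on a half-space of a Hilbert space, with zero boundary values, has a unique mild solution, and that its gradient is continuous for positive times. They assume a Lipschitz Hamiltonian, bounded measurable data, an integrable smoothing rate for the Ornstein-Uhlenbeck part, and an eigenvector condition on the normal to the boundary. We give a short proof of this theorem, in full, from the Cameron-Martin formula and the contraction principle. The unknown is the scalar source term, and no time integral is ever differentiated. We then obtain their verification theorem for an exit time problem, with bounded continuous costs and a bounded Lipschitz controlled drift, without approximating by classical solutions.
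\end{abstract}

\maketitle

\noindent\emph{Key words:} HJB equations in infinite dimension; mild solutions; Ornstein-Uhlenbeck semigroup; exit time control.

\medskip

\noindent\emph{AMS 2020:} 35R15, 47D07, 49L12, 49L20, 93E20.

\tableofcontents

\section{Introduction}\label{sec:intro}

Many control problems end when the state leaves a prescribed region. Dynamic programming then leads to a \emph{Hamilton-Jacobi-Bellman} (HJB) equation on that region, with a Dirichlet condition. The candidate optimal feedback is a function of the gradient of the solution, so one looks for solutions which are differentiable in the state variable.

On a whole Hilbert space, such solutions are obtained by writing the equation in integral (\emph{mild}) form and exploiting the smoothing of the Ornstein-Uhlenbeck semigroup; see Cannarsa and Da Prato~\cite{CDP}, Gozzi~\cite{Gozzi}, and the account in Fabbri et al.~\cite[Chapter~4]{FGS}. Bondi et al.~\cite{BGPZ} have recently carried this out for stable noise and continuous data. Linear problems in domains are treated in Da Prato and Zabczyk~\cite[Chapter~8]{DPZ} and, for half-spaces, in Priola~\cite{Priola01,Priola03}. The semilinear problem on a half-space was solved by Calvia et al.~\cite{CCGP}, when the normal to the boundary is an eigenvector of the drift operator, of its adjoint and of the covariance. Their main theorem, \cite[Theorem~3.3]{CCGP}, gives existence and uniqueness of a mild solution, and joint continuity of the solution and its gradient.

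That proof solves for the pair formed by the solution and its gradient, in a product of two function spaces. Each component of the fixed point map has to be shown well defined and contractive, and the second must then be identified as the derivative of the first. The measurability and continuity of the singular integrals involved are taken from~\cite[Propositions~4.50 and~4.51]{FGS}, the smallness of the contraction constants from~\cite[Proposition~4.21]{FGS}, and the continuity of the solution from the proof of~\cite[Theorem~4.149]{FGS}. The boundary condition is read off an explicit kernel, obtained by factoring the Gaussian transition measures.

Our aim is to prove the same theorem without this apparatus. Apart from basic facts about Gaussian measures and Wiener integrals, we use only the Cameron-Martin formula and the contraction principle.

\subsection{Methodology and main results}
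Theorem~\ref{thm:main} contains all the assertions of~\cite[Theorem~3.3]{CCGP}. It holds under Hypotheses~\ref{hyp:lin} and~\ref{hyp:F}, which are a subset of the assumptions made there. The proof rests on the following three observations.

First, we solve for the source term $f=F(\cdot,\cdot,u,\dD u)$. The fixed point then lives in one space of real measurable functions, which involves no derivative, continuity or boundary condition, and a single estimate suffices.

Second, if the linear equation is restarted shortly before time $t$, its solution becomes a solution of the homogeneous equation plus an error of small Lipschitz norm. This gives differentiability and joint continuity in one step. In particular, we never integrate a gradient in time, and the related measurability questions do not arise.

Third, the boundary condition follows from the invariance of the transition measures under reflection, so no kernel is needed.

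The ingredients are classical, and the contribution lies in the way they are combined. We keep from~\cite{CCGP} the odd extension, which that paper takes from Priola's work, and the exponentially weighted norm, which goes back to Bielecki~\cite{Bielecki}. Solving for the source term is familiar from Levi's parametrix method (see Friedman~\cite[Chapter~1]{Friedman}). The gradient formula in Lemma~\ref{lem:smooth} is well known (see~\cite[Chapter~6]{DPZ}), and we include its proof. Splitting the semigroup to get joint continuity is done, for directional derivatives, in~\cite[Lemma~4.1]{BGPZ}. Discarding the end of a singular convolution is also a standard device; see, e.g., Federico and Gozzi~\cite[Lemma~3.3]{FG}.

As an application we recover the verification theorem~\cite[Theorem~5.9]{CCGP}, under Hypotheses~\ref{hyp:lin} and~\ref{hyp:control}. In~\cite{CCGP} it is deduced from an approximation of the mild solution by classical solutions, \cite[Theorem~4.4]{CCGP}, which we neither use nor reprove. The idea of dispensing with such approximations is that of~\cite{FG}, where infinite horizon problems on the whole space are treated through $\pi$-semigroups. We instead compare the controlled and uncontrolled states over short time steps; a similar first order comparison appears in Manca~\cite{Manca}.

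\subsection{Plan of the paper}
\begin{itemize}
\item Section~\ref{sec:prel} is about the linear equation. Subsections~\ref{sse:notation}--\ref{sse:spaces} fix the setting, and Subsection~\ref{sse:reg} proves the two regularity statements we need.
\item Section~\ref{sec:mild} states and proves the main result, Theorem~\ref{thm:main}.
\item Section~\ref{sec:control}, which plays no role in that proof, derives the Verification Theorem~\ref{thm:ver}.
\end{itemize}

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and basic spaces}\label{sse:notation}
We fix a horizon $T>0$, a real separable Hilbert space $H$ and a unit vector $\bar y\in H$, and we put
\[
H_+\coloneqq\{x\in H\colon\langle x,\bar y\rangle>0\},\qquad \rho x\coloneqq x-2\langle x,\bar y\rangle\bar y .
\]
A function $g$ on $H$ is \emph{odd} if $g\circ\rho=-g$. Odd functions vanish on $\partial H_+$, because the reflection $\rho$ fixes this hyperplane pointwise.

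Measurability is meant in the Borel sense. The spaces $\dB_b$ and $\dC_b$ consist of bounded measurable and bounded continuous real functions, with the supremum norm $\|\cdot\|_\infty$. We write $\dD$ for the Fr\'echet gradient in $x$, and $f(t)$ for $f(t,\cdot)$. For $g\colon H\to\R$ let
\[
\|g\|_{\Lip}\coloneqq\|g\|_\infty+\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|}.
\]
On the space $\dC^1_b(H)$ of bounded functions with a bounded continuous gradient, this is the usual complete norm $\|g\|_\infty+\|\dD g\|_\infty$. Time integrals of functions on $H$ are taken pointwise in $x$. Directly from the definition, if $w$ is measurable and $\|w(s)\|_{\Lip}\le m(s)$ with $m$ integrable, then
\begin{equation}\label{eq:triangle}
\Bigl\|\int w(s)\,\dd s\Bigr\|_{\Lip}\le\int m(s)\,\dd s .
\end{equation}

The Gaussian measure on $H$ with mean $x$ and covariance $B$ is denoted by $\cN(x,B)$, and $B^{-1/2}$ is the pseudoinverse of $B^{1/2}$. The \emph{Cameron-Martin formula} (see~\cite[Section~2.4]{Bogachev}) reads as follows. If a random variable $Z$ on $(\Omega,\cF,\bbP)$ has law $\cN(0,B)$, there is a linear map $k\mapsto\hat k$ from $\im B^{1/2}$ to $L^2(\Omega)$ such that $\hat k$ is a centered Gaussian variable of variance $|B^{-1/2}k|^2$ and
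\begin{equation}\label{eq:CM}
\bbE[g(Z+k)]=\bbE\bigl[g(Z)\exp\bigl(\hat k-\tfrac12|B^{-1/2}k|^2\bigr)\bigr],\qquad g\in\dB_b(H).
\end{equation}

\subsection{The linear problem on the half-space}\label{sse:linear}
The linear part of the equation is given by two operators $A$ and $Q$, subject to the following standing assumption.

\begin{hypothesis}\label{hyp:lin}\mbox{}
\begin{enumerate}[(i)]
\item $A$ generates a $C_0$-semigroup $\{\de^{tA}\}_{t\ge0}$ on $H$, and $Q$ is self-adjoint, non-negative and of trace class.
\item $A\bar y=A^*\bar y=\alpha\bar y$ and $Q\bar y=\lambda\bar y$, for some $\alpha\in\R$ and $\lambda>0$.
\item Let $Q_t\coloneqq\int_0^t\de^{sA}Q\de^{sA^*}\dd s$. There are $C>0$ and $\delta\in(0,1)$ such that
\[
\im\de^{tA}\subset\im Q_t^{1/2},\qquad\|Q_t^{-1/2}\de^{tA}\|\le Ct^{-\delta},\qquad t\in(0,T].
\]
\end{enumerate}
\end{hypothesis}

\begin{remark}
All of this is assumed in~\cite[Subsection~2.2]{CCGP}. It is also required there that $Q$ commute with $\de^{tA}$, which we do not need.
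\end{remark}

Let $W$ be a $Q$-Wiener process, and set
\[
Z_t\coloneqq\int_0^t\de^{sA}\,\dd W(s),\qquad Y(t,x)\coloneqq\de^{tA}x+Z_t .
\]
Then $Z$ is a continuous martingale, so $Y$ is pathwise continuous in $(t,x)$. Since $Z_t$ has law $\cN(0,Q_t)$, the Ornstein-Uhlenbeck semigroup is
\[
T_tg(x)\coloneqq\bbE[g(Y(t,x))],\qquad g\in\dB_b(H).
\]
The law $T_{t+s}=T_tT_s$ expresses the identity $Q_{t+s}=Q_s+\de^{sA}Q_t\de^{sA^*}$.

For $g\in\dB_b(H_+)$, let $Eg\in\dB_b(H)$ be the unique odd function equal to $g$ on $H_+$. As in~\cite[Definition~2.8]{CCGP}, the half-space operators are
\[
P_tg\coloneqq(T_tEg)|_{\Hbar},\qquad t\ge0 .
\]
By Hypothesis~\ref{hyp:lin}-(ii), $\rho$ commutes with $\de^{tA}$, $\de^{tA^*}$ and $Q$. Hence $\rho Q_t\rho^*=Q_t$, and $\rho Y(t,x)$ has the same law as $Y(t,\rho x)$. Consequently,
\begin{equation}\label{eq:odd}
T_t\text{ maps odd functions to odd functions.}
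\end{equation}

\subsection{Function spaces}\label{sse:spaces}
For $\eta\in(0,1)$, let $\dB_{b,\eta}((0,T]\times H_+)$ be the Banach space of measurable real functions $f$ for which the norm $\sup_{t,x}t^\eta|f(t,x)|$ is finite. The space $\dB^{0,1}_{b,\eta}([0,T]\times\Hbar)$ consists of the bounded measurable functions $u$ on $[0,T]\times\Hbar$ which vanish on $[0,T]\times\partial H_+$ and have a measurable gradient on $(0,T]\times H_+$ with $t^\eta|\dD u(t,x)|$ bounded.

\subsection{Regularization properties}\label{sse:reg}
We begin with the homogeneous equation.

\begin{lemma}\label{lem:smooth}
Let $g\in\dB_b(H)$. Then $\dD T_tg(x)$ exists for $(t,x)\in(0,T]\times H$, and both $T_tg(x)$ and $\dD T_tg(x)$ are jointly continuous on this set. Moreover, with $K\coloneqq T^\delta+C$,
\begin{equation}\label{eq:smooth}
\|T_tg\|_{\Lip}\le Kt^{-\delta}\|g\|_\infty,\qquad t\in(0,T].
\end{equation}
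\end{lemma}

\begin{proof}
Fix $t\in(0,T]$. Formula~\eqref{eq:CM}, with $Z=Z_t$ and $k=\de^{tA}h$, gives
\[
T_tg(x+h)=\bbE\bigl[g(Y(t,x))\,\de^{\xi_h-\sigma^2/2}\bigr],\qquad x,h\in H.
\]
Here $\xi_h\coloneqq\hat k$ is linear in $h$, does not depend on $g$ or $x$, and is a centered Gaussian variable with standard deviation $\sigma\le Ct^{-\delta}|h|$. Since
\[
\bbE\bigl[(\de^{\xi_h-\sigma^2/2}-1-\xi_h)^2\bigr]=\de^{\sigma^2}-1-\sigma^2=O(|h|^4)\quad\text{as }h\to0,
\]
$T_tg$ is Fr\'echet differentiable, with $\langle\dD T_tg(x),h\rangle=\bbE[g(Y(t,x))\xi_h]$. In terms of the adjoint $\Lambda_t\colon L^2(\Omega)\to H$ of the map $h\mapsto\xi_h$, this says that
\[
\dD T_tg(x)=\Lambda_t\bigl[g(Y(t,x))\bigr],\qquad\|\Lambda_t\|\le Ct^{-\delta},
\]
and~\eqref{eq:smooth} follows. For $0<\epsilon<t\le T$, we now use the semigroup law in both orders:
\[
T_tg(x)=\bbE\bigl[(T_\epsilon g)(Y(t-\epsilon,x))\bigr],\qquad
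\dD T_tg(x)=\Lambda_\epsilon\bigl[(T_{t-\epsilon}g)(Y(\epsilon,x))\bigr].
\]
As $T_\epsilon g\in\dC_b(H)$ and $\epsilon$ is arbitrary, the first formula and bounded convergence show that $T_tg(x)$ is jointly continuous. By bounded convergence again, the argument of $\Lambda_\epsilon$ in the second formula is then a continuous map from $(\epsilon,T]\times H$ to $L^2(\Omega)$. So $\dD T_tg(x)$ is jointly continuous too.
\end{proof}

Next we add a source term. Given $\phi\in\dB_b(H_+)$ and $f\in\dB_{b,\delta}((0,T]\times H_+)$, define on the whole of $H$
\begin{equation}\label{eq:uf}
u_f(t)\coloneqq T_tE\phi+\int_0^tT_{t-s}Ef(s)\,\dd s,\qquad t\in[0,T].
\end{equation}

\begin{proposition}\label{prop:linear}\mbox{}
\begin{enumerate}[(i)]
\item The function $u_f$ is bounded, measurable and odd in $x$.
\item For $t>0$ we have $u_f(t)\in\dC^1_b(H)$, and $u_f$, $\dD u_f$ are continuous on $(0,T]\times H$.
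\item If $\phi\in\dC_b(H_+)$, then $u_f$ is continuous at each point of $\{0\}\times H_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $M$ such that $\|f(s)\|_\infty\le Ms^{-\delta}$ for all $s$.

(i) The integrand in~\eqref{eq:uf}, evaluated at $x$, is $\bbE[(Ef(s))(Y(t-s,x))]$. It is measurable in $(t,s,x)$ by Fubini's theorem, bounded by $Ms^{-\delta}$, and odd by~\eqref{eq:odd}. Likewise $T_tE\phi(x)$ is measurable, bounded and odd.

(ii) By the semigroup law and Fubini's theorem, we can restart at any time $r$:
\begin{equation}\label{eq:restart}
u_f(t)=T_{t-r}u_f(r)+\int_r^tT_{t-s}Ef(s)\,\dd s,\qquad0<r<t\le T.
\end{equation}
Thus~\eqref{eq:triangle} and~\eqref{eq:smooth} give
\begin{equation}\label{eq:error}
\|u_f(t)-T_{t-r}u_f(r)\|_{\Lip}\le\frac{KM}{1-\delta}\,r^{-\delta}(t-r)^{1-\delta}.
\end{equation}
By (i), Lemma~\ref{lem:smooth} applies to $g=u_f(r)$. Letting $r\uparrow t$ in~\eqref{eq:error}, we get $u_f(t)\in\dC^1_b(H)$, since this space is complete. Now fix $t_0\in(0,T]$ and take $r=t_0-\epsilon$ with $0<\epsilon<t_0/2$. By~\eqref{eq:error} and Lemma~\ref{lem:smooth}, on the strip $\{(t,x)\in(0,T]\times H\colon|t-t_0|<\epsilon\}$ the pair $(u_f,\dD u_f)$ is within $c\,\epsilon^{1-\delta}$ of a continuous function, where $c$ does not depend on $\epsilon$. Its oscillation at any point $(t_0,x_0)$ is therefore at most $2c\,\epsilon^{1-\delta}$ for all small $\epsilon$, hence zero.

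(iii) Let $(t,x)\to(0,x_0)$ with $x_0\in H_+$. The integral in~\eqref{eq:uf} is $O(t^{1-\delta})$. Moreover $Y(t,x)\to x_0$ and $E\phi$ is continuous at $x_0$, so $T_tE\phi(x)\to\phi(x_0)$.
\end{proof}

\section{Mild solutions of HJB equations}\label{sec:mild}
We turn to the semilinear problem
\begin{equation}\label{eq:HJB}
\begin{dcases}
u_t=\tfrac12\Tr[Q\dD^2u]+\langle A^*\dD u,x\rangle+F(t,x,u,\dD u)&\text{in }(0,T]\times H_+,\\
u(0,\cdot)=\phi&\text{in }H_+,\\
u=0&\text{on }[0,T]\times\partial H_+.
\end{dcases}
\end{equation}
The assumptions on the data and the notion of solution are those of~\cite[Hypothesis~3.1 and Definition~3.2]{CCGP}.

\begin{hypothesis}\label{hyp:F}
We have $\phi\in\dB_b(H_+)$, the function $F\colon[0,T]\times H_+\times\R\times H\to\R$ is measurable, and there are $L,L'>0$ such that, for all values of the arguments,
\begin{enumerate}[(i)]
\item $|F(t,x,y,p)-F(t,x,y',p')|\le L(|y-y'|+|p-p'|)$;
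\item $|F(t,x,y,p)|\le L'(1+|y|+|p|)$.
\end{enumerate}
\end{hypothesis}

\begin{definition}\label{def:mild}
A \emph{mild solution} of~\eqref{eq:HJB} is a function $u$ which belongs to $\dB^{0,1}_{b,\eta}([0,T]\times\Hbar)$ for some $\eta\in(0,1)$ and satisfies, on $[0,T]\times H_+$,
\begin{equation}\label{eq:mild}
u(t,x)=P_t\phi(x)+\int_0^tP_{t-s}\bigl[F(s,\cdot,u(s,\cdot),\dD u(s,\cdot))\bigr](x)\,\dd s .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Under Hypotheses~\ref{hyp:lin} and~\ref{hyp:F}, problem~\eqref{eq:HJB} has exactly one mild solution $u$, and $u\in\dB^{0,1}_{b,\delta}([0,T]\times\Hbar)$. The function $u$ is continuous on $(0,T]\times\Hbar$. Its gradient is continuous on $(0,T]\times H_+$ and extends continuously to $(0,T]\times\Hbar$. If $\phi\in\dC_b(H_+)$, then $u$ is continuous on $[0,T]\times H_+$ as well.
\end{theorem}

\begin{proof}
For $\beta>0$, give $\cB\coloneqq\dB_{b,\delta}((0,T]\times H_+)$ the equivalent norm
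\[
\|f\|_\beta\coloneqq\sup_{t,x}\,t^\delta\de^{-\beta t}|f(t,x)|.
\]
Let $f,g\in\cB$ and $t\in(0,T]$. By~\eqref{eq:triangle}, \eqref{eq:smooth} and the substitution $r=t-s$,
\[
\|u_f(t)-u_g(t)\|_{\Lip}\le K\de^{\beta t}\|f-g\|_\beta\int_0^tr^{-\delta}(t-r)^{-\delta}\de^{-\beta r}\,\dd r .
\]
The factor $r^{-\delta}(t-r)^{-\delta}$ is symmetric about $t/2$ and $\de^{-\beta r}$ decreases, so $(0,t/2)$ carries at least half of the integral. On that interval $(t-r)^{-\delta}\le2t^{-\delta}$. Hence
\begin{equation}\label{eq:key}
\|u_f(t)-u_g(t)\|_{\Lip}\le\kappa\,t^{-\delta}\de^{\beta t}\|f-g\|_\beta,\qquad
\kappa\coloneqq4K\int_0^\infty r^{-\delta}\de^{-\beta r}\,\dd r .
\end{equation}
Since $\kappa=4K\,\Gamma(1-\delta)\beta^{\delta-1}$, we can fix $\beta$ so that $L\kappa<1$.

\emph{Existence and regularity.} For $f\in\cB$ put
\[
\Upsilon f(t,x)\coloneqq F(t,x,u_f(t,x),\dD u_f(t,x)),\qquad(t,x)\in(0,T]\times H_+,
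\]
a measurable function by Proposition~\ref{prop:linear}. Taking $g=0$ in~\eqref{eq:key} and applying~\eqref{eq:smooth} to $u_0(t)=T_tE\phi$, we find
\begin{equation}\label{eq:bound}
\sup_{0<t\le T}t^\delta\|u_f(t)\|_{\Lip}<\infty .
\end{equation}
So $\Upsilon f\in\cB$, by Hypothesis~\ref{hyp:F}-(ii). By Hypothesis~\ref{hyp:F}-(i) and~\eqref{eq:key},
\[
\|\Upsilon f-\Upsilon g\|_\beta\le L\kappa\|f-g\|_\beta .
\]
Thus $\Upsilon$ has a unique fixed point $f$. Let $u$ be the restriction of $u_f$ to $[0,T]\times\Hbar$. As $f=\Upsilon f$, formula~\eqref{eq:uf} gives~\eqref{eq:mild}. Proposition~\ref{prop:linear} and~\eqref{eq:bound} give $u\in\dB^{0,1}_{b,\delta}([0,T]\times\Hbar)$ and all the continuity statements.

\emph{Uniqueness.} Let $v\in\dB^{0,1}_{b,\delta}([0,T]\times\Hbar)$ be a mild solution. Then $g\coloneqq F(\cdot,\cdot,v,\dD v)$ lies in $\cB$, and~\eqref{eq:mild} says that $v=u_g$ on $[0,T]\times H_+$. Therefore $\Upsilon g=g$, whence $g=f$ and $v=u$. If $v$ is a mild solution with another exponent $\eta$, we run the whole argument with $\max\{\delta,\eta\}$ in place of $\delta$; this only changes the constant $C$ in Hypothesis~\ref{hyp:lin}.
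\end{proof}

\section{Application to an exit time control problem}\label{sec:control}
Let $W$ now be a $Q$-Wiener process with respect to a filtration $(\cF_s)_{s\in[0,T]}$ satisfying the usual conditions, and let $U$ be a complete separable metric space. A \emph{control} is a progressively measurable $U$-valued process $a$. Besides Hypothesis~\ref{hyp:lin}, we make the assumptions of~\cite[Section~5]{CCGP} on the drift and on the costs.

\begin{hypothesis}\label{hyp:control}
The maps $b\colon[0,T]\times H\times U\to H$ and $\ell\colon[0,T]\times\Hbar\times U\to\R$ are bounded, measurable, and continuous in $(t,x)$ uniformly over $U$. The map $b$ is Lipschitz in $x$, uniformly in the other variables, and $\phi\in\dC_b(H_+)$.
\end{hypothesis}

Given $(t,x)\in[0,T]\times\Hbar$ and a control $a$, the state is the unique adapted process with continuous paths (see~\cite[Theorem~1.152]{FGS}) such that, for $s\in[t,T]$,
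\begin{equation}\label{eq:state}
X(s)=\de^{(s-t)A}x+\int_t^s\de^{(s-r)A}b_r\,\dd r+\int_t^s\de^{(s-r)A}\,\dd W(r),
\end{equation}
where $b_r\coloneqq b(r,X(r),a(r))$. Its exit time is $\tau\coloneqq\inf\{s\in[t,T]\colon X(s)\notin H_+\}$, with $\inf\emptyset=\infty$. The cost and the value function are
\[
J(t,x,a)\coloneqq\bbE\Bigl[\int_t^{T\wedge\tau}\ell(s,X(s),a(s))\,\dd s+\mathbf 1_{\{T<\tau\}}\phi(X(T))\Bigr],\qquad V(t,x)\coloneqq\inf_aJ(t,x,a),
\]
and the Hamiltonians are
\[
F_{CV}(t,x,p,z)\coloneqq\langle p,b(t,x,z)\rangle+\ell(t,x,z),\qquad F(t,x,p)\coloneqq\inf_{z\in U}F_{CV}(t,x,p,z).
\]
The functions $F_{CV}(\cdot,\cdot,\cdot,z)$ are continuous, Lipschitz in $p$ and bounded at $p=0$, all uniformly in $z$, so $F$ has these properties too. Theorem~\ref{thm:main} therefore applies to the nonlinearity $F(T-t,x,p)$. Let $f$ be the fixed point found in its proof, and set
\[
v(t)\coloneqq u_f(T-t),\qquad t\in[0,T].
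\]
On $[0,T]\times\Hbar$, this is the mild solution of the backward HJB equation of the control problem, with terminal datum $\phi$.

\begin{lemma}\label{lem:identity}
Assume Hypotheses~\ref{hyp:lin} and~\ref{hyp:control}. For every $(t,x)\in[0,T]\times\Hbar$ and every control $a$, writing $p_s\coloneqq\dD v(s,X(s))$, we have
\begin{equation}\label{eq:identity}
J(t,x,a)-v(t,x)=\bbE\int_t^{T\wedge\tau}\bigl[F_{CV}(s,X(s),p_s,a(s))-F(s,X(s),p_s)\bigr]\dd s .
\end{equation}
\end{lemma}

\begin{proof}
Both sides vanish if $t=T$ or $x\in\partial H_+$, so let $t<T$ and $x\in H_+$. For $s<T$ put $\psi(s)\coloneqq Ef(T-s)$. On $H_+$ this function equals $F(s,\cdot,\dD v(s,\cdot))$, so it is continuous there. By~\eqref{eq:bound} and since $f\in\cB$, there is a constant $c$ with
\begin{equation}\label{eq:dom}
\|\dD v(s)\|_\infty+\|\psi(s)\|_\infty\le c\,(T-s)^{-\delta},\qquad s\in[0,T).
\end{equation}

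Fix $S\in(t,T)$ and consider the grid $t_k\coloneqq t+k(S-t)/n$, $0\le k\le n$. We remove the controlled drift on each step, by setting
\[
X_n(s)\coloneqq X(s)-\int_{t_k}^s\de^{(s-r)A}b_r\,\dd r,\qquad s\in(t_k,t_{k+1}].
\]
Then $|X_n(s)-X(s)|=O(1/n)$ uniformly. By~\eqref{eq:state}, the law of $X_n(s)$ given $\cF_{t_k}$ is $\cN(\de^{(s-t_k)A}X(t_k),Q_{s-t_k})$. After reversing time, the restart identity~\eqref{eq:restart} thus gives
\begin{equation}\label{eq:step1}
v(t_k,X(t_k))=\bbE\Bigl[v(t_{k+1},X_n(t_{k+1}))+\int_{t_k}^{t_{k+1}}\psi(s,X_n(s))\,\dd s\Bigm|\cF_{t_k}\Bigr].
\end{equation}
Since $v(t_{k+1})\in\dC^1_b(H)$, we also have
\begin{equation}\label{eq:step2}
v(t_{k+1},X(t_{k+1}))-v(t_{k+1},X_n(t_{k+1}))=\int_{t_k}^{t_{k+1}}q_n(s)\,\dd s,
\end{equation}
where, for $s\in(t_k,t_{k+1}]$,
\[
q_n(s)\coloneqq\int_0^1\bigl\langle\dD v\bigl(t_{k+1},\theta X(t_{k+1})+(1-\theta)X_n(t_{k+1})\bigr),\de^{(t_{k+1}-s)A}b_s\bigr\rangle\,\dd\theta .
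\]
Let $\tau_n$ be the least grid point which is at least $S\wedge\tau$. For $k<n$ we have $\{\tau_n>t_k\}=\{\tau>t_k\}\in\cF_{t_k}$. Multiplying~\eqref{eq:step1} and~\eqref{eq:step2} by the indicator of this event, taking expectations and summing over $k$, we obtain
\[
\bbE[v(\tau_n,X(\tau_n))]-v(t,x)=\bbE\int_t^{\tau_n}\bigl[q_n(s)-\psi(s,X_n(s))\bigr]\dd s .
\]
Let $n\to\infty$. Then $\tau_n\to S\wedge\tau$, and $q_n(s)\to\langle p_s,b_s\rangle$ by the joint continuity of $\dD v$. For $s<\tau$ we have $X(s)\in H_+$, and so $\psi(s,X_n(s))\to F(s,X(s),p_s)$. As $v$ is bounded and continuous on $[t,S]\times H$, dominated convergence, justified by~\eqref{eq:dom}, yields
\begin{equation}\label{eq:dynkin}
\bbE[v(S\wedge\tau,X(S\wedge\tau))]-v(t,x)=\bbE\int_t^{S\wedge\tau}\bigl[\langle p_s,b_s\rangle-F(s,X(s),p_s)\bigr]\dd s .
\end{equation}

It remains to let $S\uparrow T$. The real process $X^1\coloneqq\langle X,\bar y\rangle$ solves
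\[
\dd X^1(s)=\bigl(\alpha X^1(s)+\langle b_s,\bar y\rangle\bigr)\dd s+\sqrt\lambda\,\dd B(s),
\]
with $B$ a standard Brownian motion. Since $b$ is bounded and $\lambda>0$, Girsanov's theorem provides an equivalent probability under which $X^1(T)$ is Gaussian with positive variance. Hence $\bbP(\tau=T)\le\bbP(X^1(T)=0)=0$. On $\{\tau<T\}$, the quantity $v(S\wedge\tau,X(S\wedge\tau))$ is eventually zero, because $X(\tau)\in\partial H_+$. On $\{\tau>T\}$ it tends to $\phi(X(T))$, by Proposition~\ref{prop:linear}-(iii). Using~\eqref{eq:dom} once more, we can pass to the limit in~\eqref{eq:dynkin}. Adding the expected running cost to both sides gives~\eqref{eq:identity}.
\end{proof}

\begin{theorem}\label{thm:ver}
Under Hypotheses~\ref{hyp:lin} and~\ref{hyp:control}, we have $v\le V$ on $[0,T]\times\Hbar$. Let $a^*$ be a control, with state $X^*$ started at $(t,x)\in[0,T]\times\Hbar$ and exit time $\tau^*$. If, almost surely and for almost every $s\in[t,T\wedge\tau^*)$,
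\[
a^*(s)\in\operatorname*{arg\,min}_{z\in U}F_{CV}\bigl(s,X^*(s),\dD v(s,X^*(s)),z\bigr),
\]
then $a^*$ is optimal at $(t,x)$ and $v(t,x)=V(t,x)$.
\end{theorem}

\begin{proof}
The integrand in~\eqref{eq:identity} is non-negative for every control, and it vanishes for $a^*$.
\end{proof}

\end{document}
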